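# Short Proofs for Constrained Binary Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target is drawn from a known distribution $P$ on $n$ objects and must be identified by membership queries. Karbasi and Zadimoghaddam showed that $4\mathrm H[P]+2$ queries suffice on average when every query must be connected in a given graph. They also gave an $O(\log\log n)$-approximation when the cost of a query depends on its size, and an $O(\log n)$-approximation when the cost is submodular.

We give short proofs of all three guarantees, and strengthen the first two. Under graph constraints, one fixed ordering of the vertices yields $\mathrm H[P]+2$. Under size-dependent costs, doubling a budget yields a $4$-approximation. Under submodular costs, one greedy pass followed by ordinary binary search yields a $4(1+\lceil\log n\rceil)$-approximation.

**Keywords and phrases** Binary identification, twenty questions, approximation algorithms, entropy, submodular functions.

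## 1 Introduction

In the twenty questions game, a target $t_*$ is drawn from $\mathcal N=\{1,\dots,n\}$ according to a known distribution $P=(p_1,\dots,p_n)$. A query is a set $Q\subseteq\mathcal N$, and its answer says whether $t_*\in Q$. A strategy is a binary decision tree that stops only when a single object agrees with all the answers. With unrestricted queries, the best average number of questions is within one of the entropy $\mathrm H[P]$. Karbasi and Zadimoghaddam [12] studied three constrained versions of the game, which come from two applications.

### Network Tomography

When a faulty node is sought in a network, the nodes tested together must be able to communicate. The objects are then the vertices of a connected graph, and a query is *admissible* if it induces a connected subgraph. The theorem that [12] calls its main result is that $4\mathrm H[P]+2$ admissible queries suffice on average. Its proof uses nested probability classes, auxiliary graphs with virtual edges, and an entropy estimate for the classes. We need only order the vertices once, so that every prefix is connected, and then bisect an interval.

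### Interactive Content Search

When a person answers the questions, larger queries are more expensive. The cost of $Q$ is either $C(|Q|)$ for a non-decreasing function $C$, or $f(Q)$ for a non-decreasing submodular function $f$. The aim is to approximate the least expected total cost $C_{OPT}$.

Most of the work in [12] goes into these two models. It uses a decomposition of the recursion tree into sparse sets and a charging argument along paths, together with probability clusters in one model and a bicriteria subroutine in the other. Our proofs use none of these. Each rests on one observation about the optimal tree.

| Constraint | Guarantee in [12] | Guarantee proved here |
|---|---|---|
| Graph | $4\mathrm H[P]+2$ (Theorem 2) | $\mathrm H[P]+2$ (Theorem 1) |
| Size-dependent cost | $O(\log\log n)\,C_{OPT}$ (Theorem 7) | $4\,C_{OPT}$ (Theorem 2) |
| Submodular cost | $O(\log n)\,C_{OPT}$ (Theorem 20) | $4(1+\lceil\log n\rceil)\,C_{OPT}$ (Theorem 4) |

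The theorems of [12] are phrased for particular algorithms. We obtain their guarantees, in the same models, with simpler deterministic polynomial-time algorithms. We do not reanalyse the original ones.

Throughout, $n\ge2$, costs are non-negative, logarithms are binary, and $p(S)=\sum_{i\in S}p_i$. For running times, numbers are rationals of polynomial bit length and $f$ is given by a value oracle. The only outside theorem our proofs use is polynomial-time submodular minimization. It is also used in [12], and here it affects only the running time in Section 5.

## 2 Related Work

Binary identification with a prescribed list of tests goes back to Garey [7] and is NP-hard [10]. Gupta, Nagarajan and Ravi [9] gave an $O(\log n)$-approximation for arbitrary costs and probabilities. Simpler logarithmic approximations for decision trees have since been given by Zhuo and Nagarajan [16] and Szyfelbein [15]. These algorithms take the tests as an explicit list, whereas our models may have exponentially many. Bruno and Vaccaro [2] study unit-cost queries with a hard limit on their size, and come within one query of the optimum. That is sharper than Theorem 2 in their setting, but it does not cover general cost functions.

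Our techniques have classical sources. The interval bisection in Section 3 is the alphabetic code of Gilbert and Moore [8], whose proof we include. Breadth-first prefixes already appear in [12], in a subroutine that ignores $P$. Our observation is that these two ingredients alone prove the theorem.

Section 4 uses the standard doubling method (see [3]), in the way it is used for minimum latency [1]. The recurrence there is a worst-case version of one in [12], where a candidate is also confirmed by a singleton query. Matching larger probabilities with cheaper leaves is a familiar step in coding arguments (see [2]).

In Section 5, the idea of following the negative answers in an optimal tree comes from [12, Lemma 9]. The greedy rule and its histogram analysis are those of Feige, Lovász and Tetali [5] for min-sum set cover, whose guarantee was extended to costs by Munagala et al. [13]. Fokkink, Lidbetter and Végh [6] use sets of maximum density for a related submodular ordering problem.

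## 3 Graph Constraints

Let $G$ be a connected graph on $\mathcal N$. Number the vertices in the order in which a breadth-first search discovers them, and give vertex $i$ the point
$$x_i=p_1+\dots+p_{i-1}+\frac{p_i}{2}\in[0,1].$$

> **Algorithm 1** (Bisection)
>
> Start with $I=[0,1]$. While more than one object agrees with the answers:
> 1. Let $y$ be the midpoint of $I$, and query $\{i:x_i\le y\}$. If this set is empty, take the answer to be no without asking.
> 2. Replace $I$ by its closed left half if the answer is yes, and by its closed right half otherwise.

▶ **Theorem 1.** *For every connected graph $G$ and every distribution $P$, Algorithm 1 identifies each target $i$ with $p_i>0$ using at most $\log(1/p_i)+2$ admissible queries. Hence it uses at most $\mathrm H[P]+2$ queries on average.*

**Proof.** Every vertex after the first has an earlier neighbour, so every prefix $\{1,\dots,k\}$ is connected. Since $x_1\le\dots\le x_n$, every query is a prefix and is therefore admissible.

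Any object that agrees with the answers has its point in $I$. Let the target be $i$. After $\lfloor\log(1/p_i)\rfloor+2$ halvings, $I$ contains $x_i$ and has length less than $p_i/2$. But $|x_j-x_i|\ge p_i/2$ for every $j\ne i$, so no other object remains. Averaging over $i$ gives the second claim. ◀

To make the tree finite on objects of probability zero as well, stop after $\lfloor\log(1/p_{\min})\rfloor+2$ halvings, where $p_{\min}$ is the least positive probability. If several candidates remain, query them one at a time. This leaves the expectation unchanged, and the running time is polynomial.

*Remark.* Dagan, Filmus, Gabizon and Moran [4, Theorem 3.1] show, by a longer argument, that prefix and singleton queries on an ordered set achieve $\mathrm H[P]+1$. Both kinds are admissible in our ordering, so their bound carries over to graph constraints when $P$ has full support.

## 4 Cost Function Constraints

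Now every non-empty set $Q$ may be queried, at cost $C(|Q|)$. We assume only that $C$ is non-decreasing. In particular, we do not need the subadditivity used in the proof of [12, Lemma 14].

Number the objects so that $p_1\ge\dots\ge p_n$, and put $c=C(1)$. If $c=0$, singleton queries find the target for free, so assume $c>0$.

Let $W(k)$ be the least *worst-case* cost of identifying a target known to lie in a given set of $k$ objects. Intersecting a query with the current set of candidates does not raise its cost, and a query that fails to split the candidates can be dropped. Conditioning on the size of the first query therefore gives
$$W(1)=0,\qquad W(k)=\min_{1\le j<k}\Big\{C(j)+\max\{W(j),W(k-j)\}\Big\}. \tag{1}$$
This recurrence is evaluated in $O(n^2)$ operations. For each $m$, it gives a decision tree $T_m$ for $\{1,\dots,m\}$ in which every root-to-leaf path costs at most $W(m)$.

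> **Algorithm 2** (Doubling the budget)
>
> For $B=4c,\,8c,\,16c,\dots$:
> 1. Take the largest $m\le n$ with $W(m)\le B-c$.
> 2. Follow $T_m$ to a leaf $v$.
> 3. Query $\{v\}$, and stop if the answer is yes.

If $t_*>m$, step 2 still reaches a leaf, and step 3 rejects it. Taking $j=1$ in (1) shows that $W(n)\le(n-1)c$. So the algorithm stops at the latest in the first round with $B\ge nc$, and it runs in polynomial time.

▶ **Theorem 2.** *For every non-decreasing cost function $C$ and every distribution $P$, the expected cost of Algorithm 2 is at most $4\,C_{OPT}$.*

The proof compares each object with a worst-case search among the objects up to it in the ordering.

▶ **Lemma 3.** $\displaystyle C_{OPT}\ge\sum_{k=1}^n p_k\max\{c,W(k)\}$.

**Proof.** List the amounts that an optimal tree pays for the $n$ possible targets as $d_1\le\dots\le d_n$. The tree identifies each of its $k$ cheapest targets at cost at most $d_k$, so $d_k\ge W(k)$. Every target needs at least one query, so $d_k\ge c$. Finally, since $p_1\ge\dots\ge p_n$, the expected cost is smallest when $p_k$ is paired with $d_k$. Thus $C_{OPT}\ge\sum_k p_kd_k$. ◀

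**Proof of Theorem 2.** Let the target be $k$, and let $B$ be the budget of the last round. No round exceeds its budget, so the total cost is at most
$$4c+8c+\dots+B=2B-4c.$$
If $B=4c$, this equals $4c$. Otherwise the round with budget $B/2$ failed, so it used some $m<k$. By the choice of $m$, we have $W(k)>B/2-c$, that is, $2B-4c<4W(k)$.

In both cases the cost is at most $4\max\{c,W(k)\}$. Average over $k$ and apply Lemma 3. ◀

## 5 Submodular Constraints

Let the cost of $Q$ be $f(Q)$, where $f$ is non-negative, non-decreasing and submodular. In particular, $f(A\cup B)\le f(A)+f(B)$.

It may be cheaper to ask about the complement of a set, and we account for this first. Choose $z$ to minimize $f(\mathcal N\setminus\{z\})$, call the minimum $F$, and put
$$g(S)=\min\{f(S),F\}.$$
We can *test* whether $t_*\in S$ at cost at most $g(S)$. If $f(S)\le F$, query $S$. Otherwise $z\in S$ by monotonicity, and querying $\mathcal N\setminus S$ costs at most $F$.

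The function $g$ is non-decreasing and submodular. Indeed, for $i\notin S$,
$$g(S\cup\{i\})-g(S)=\min\{f(S\cup\{i\})-f(S),\;F-g(S)\},$$
and both terms are non-negative and non-increasing in $S$.

> **Algorithm 3** (One greedy pass, then binary search)
>
> Start with $R=\mathcal N$. While $p(R)>0$:
> 1. Choose $S\subseteq R$ with $p(S)>0$ that minimizes $g(S)/p(S)$, and test $S$.
> 2. If $t_*\in S$, find it by repeatedly testing half of the remaining candidates, and stop.
> 3. Otherwise replace $R$ by $R\setminus S$.
>
> If only objects of probability zero remain, query them one at a time.

Step 1 takes polynomial time. A minimizer of a submodular function given by a value oracle can be found in polynomial time [11, 14]. The least ratio is below $\lambda$ exactly when the submodular function $g-\lambda p$ has a negative minimum over subsets of $R$, and a minimizer then has ratio below $\lambda$. The ratios are rationals of polynomial bit length, so polynomially many bisection steps on $\lambda$ find an optimal $S$.

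▶ **Theorem 4.** *For every non-negative, non-decreasing submodular $f$ and every distribution $P$, the expected cost of Algorithm 3 is at most $4(1+\lceil\log n\rceil)\,C_{OPT}$.*

Fix an optimal tree, and let $d(x)$ be the amount it pays when the target is $x$.

▶ **Lemma 5.** *Every non-empty $X\subseteq\mathcal N$ satisfies $g(X)\le\max_{x\in X}d(x)$.*

**Proof.** Let $Q_1,Q_2,\dots$ be the queries on the path of the optimal tree along which every answer is no.

Suppose some $x\in X$ lies in none of them. Then $x$ follows this whole path, and it is the only object that does. So the $Q_i$ cover $\mathcal N\setminus\{x\}$, and
$$g(X)\le F\le f(\mathcal N\setminus\{x\})\le\sum_i f(Q_i)=d(x).$$

Otherwise, take the least $m$ with $X\subseteq Q_1\cup\dots\cup Q_m$. Some $x\in X$ avoids $Q_1,\dots,Q_{m-1}$ and so pays for all $m$ queries. Hence $g(X)\le f(X)\le\sum_{i\le m}f(Q_i)\le d(x)$. ◀

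**Proof of Theorem 4.** Let $S_1,\dots,S_s$ be the sets chosen in step 1 if the loop runs to its end. Let $R_j$ be the value of $R$ when $S_j$ is chosen, and put
$$r_j=p(R_j),\qquad r_{s+1}=0,\qquad \rho_j=g(S_j)/p(S_j).$$
Round $j$ is reached with probability $r_j$. It makes at most $1+\lceil\log n\rceil$ tests, all on subsets of $S_j$, and each costs at most $g(S_j)$. So it suffices to prove
$$\sum_j r_j\,g(S_j)\le4\,C_{OPT}. \tag{2}$$

Fix $j$, and let $X=\{x\in R_j:d(x)<\rho_jr_j/2\}$. If $p(X)>0$, the greedy choice and Lemma 5 give
$$\rho_j\,p(X)\le g(X)<\rho_jr_j/2.$$
So in every case $p(X)<r_j/2$. The objects with $d(x)\ge\rho_jr_j/2$ therefore have total probability at least $r_j/2$.

Lay the objects along $[0,1]$ in non-increasing order of $d$, giving $x$ an interval of length $p_x$, and let $D(u)=d(x)$ on that interval. Then $\int_0^1D(u)\,du=C_{OPT}$. The previous paragraph shows that $\rho_jr_j\le2D(u/2)$ whenever $0<u<r_j$. Since $p(S_j)=r_j-r_{j+1}$,
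$$\sum_j r_j\,g(S_j)=\sum_j(r_j-r_{j+1})\,\rho_jr_j\le\int_0^1 2D(u/2)\,du\le4\,C_{OPT}.$$
This proves (2). ◀

## 6 Conclusion

All three guarantees of [12] follow from short, direct arguments. Under graph constraints, the multiplicative loss over the entropy disappears. Under size-dependent costs, the approximation factor becomes constant, and the algorithm needs only the order of the probabilities. We do not claim that the factors in Theorems 2 and 4 are best possible, and we have not addressed the NP-hardness questions raised in [12].

## References

1. A. Blum, P. Chalasani, D. Coppersmith, W. Pulleyblank, P. Raghavan, and M. Sudan. The minimum latency problem. In *STOC*, 1994.
2. R. Bruno and U. Vaccaro. Twenty questions with small sets: Optimal strategies, a one-bit approximation, and entropy bounds. arXiv:2612.21837, 2026.
3. M. Chrobak and C. Kenyon-Mathieu. Competitiveness via doubling. *SIGACT News*, 37(4), 2006.
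4. Y. Dagan, Y. Filmus, A. Gabizon, and S. Moran. Twenty (simple) questions. In *STOC*, 2017. arXiv:1611.01655.
5. U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40:219–234, 2004.
6. R. Fokkink, T. Lidbetter, and L. A. Végh. On submodular search and machine scheduling. arXiv:1607.07598.
7. M. R. Garey. Optimal binary identification procedures. *SIAM J. Appl. Math.*, 23(2):173–186, 1972.
8. E. N. Gilbert and E. F. Moore. Variable-length binary encodings. *Bell System Technical Journal*, 38:933–967, 1959.
9. A. Gupta, V. Nagarajan, and R. Ravi. Approximation algorithms for optimal decision trees and adaptive TSP problems. In *ICALP*, pages 690–701, 2010.
10. L. Hyafil and R. L. Rivest. Constructing optimal binary decision trees is NP-complete. *Information Processing Letters*, 5(1):15–17, 1976.
11. S. Iwata, L. Fleischer, and S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. *J. ACM*, 48(4):761–777, 2001.
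12. A. Karbasi and M. Zadimoghaddam. Constrained binary identification problem. In *STACS*, 2013.
13. K. Munagala, S. Babu, R. Motwani, and J. Widom. The pipelined set cover problem. In *ICDT*, 2005.
14. A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory Ser. B*, 80(2):346–355, 2000.
15. M. Szyfelbein. Simpler logarithmic approximation algorithms for the optimal decision tree and adaptive set cover. arXiv:2604.12036, 2026.
16. Z. Zhuo and V. Nagarajan. A simple approximation algorithm for optimal decision tree. arXiv:2505.15641, 2025.
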